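\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ib}{\overline{I}}
\newcommand{\rb}{\overline{\rho}}

\begin{document}

\title{The Worst-Case Price of Censoring in Minimax Quickest Change Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A censoring sensor may transmit only a fraction $\epsilon$ of its pre-change observations. We ask what fraction of the unconstrained detection speed it is guaranteed to keep, whatever the pre-change and post-change distributions are. For stationary censoring and $\epsilon\le 1/5$ we find this fraction exactly. It equals $\epsilon+\frac{e-1}{2}\epsilon^2+O(\epsilon^3)$, so in the worst case the best stationary rule is barely better than transmitting at random. This changes if the rule may follow a fixed schedule, which needs a clock but no feedback and no stored observations. The guarantee is then at least $3\epsilon/2$ for $\epsilon\le4/9$. A clock divides the asymptotic delay by at most $e=2.718\ldots$, and this constant is sharp. As $\epsilon\to1$, the worst-case loss is of order $(1-\epsilon)^3$. With a clock its exact coefficient is $1/(2\ln3-4/3)$, and without a clock it is strictly larger. All results hold for both Lorden's and Pollak's criteria.
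\end{abstract}

\section{Introduction}

In quickest change detection, a decision maker watches a stream of observations and must raise an alarm soon after their distribution changes. In the minimax formulations of Lorden \cite{lorden} and Pollak \cite{pollak}, the average run length (ARL) to false alarm must be at least $\gamma$. The smallest achievable delay is then asymptotic to $\ln\gamma/D$, where $D$ is the Kullback-Leibler (K-L) divergence of the post-change law from the pre-change law.

A battery-powered sensor cannot report every observation. Ren, Chen, Johansson and Shi \cite{ren} studied a sensor that applies one fixed \emph{censoring} rule to each observation and transmits with pre-change probability at most $\epsilon$. They showed that the asymptotic delay is governed by the largest post-censoring divergence, which we denote by $I(\epsilon)$. In their Gaussian experiments, censoring is far better than sending a random fraction $\epsilon$ of the data, even at $\epsilon=0.1$.

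This paper asks how much of that advantage is guaranteed for \emph{every} pair of distributions. Random transmission gives $I(\epsilon)\ge\epsilon D$, and we know of no better distribution-free bound in the literature. The answer turns out to depend on the assumption that the same rule is used in every slot, so we also determine what that assumption costs. Our contributions are the following.
\begin{enumerate}
\item For every $\epsilon\le1/5$, we find the best constant $\rho(\epsilon)$ in $I(\epsilon)\ge\rho(\epsilon)D$, together with an extremal pair of distributions. It satisfies $\rho(\epsilon)/\epsilon\to1$ as $\epsilon\to0$. (Theorem \ref{thm:exact})
\item We show that switching between two rules on a fixed schedule can divide the delay by a factor arbitrarily close to $e$, and that no schedule gains more (Theorem \ref{thm:e}). For $\epsilon\le 4/9$, such a schedule beats random transmission by a factor of at least $3/2$ in every model (Theorem \ref{thm:threehalves}).
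\item We show that the worst-case relative loss is of order $(1-\epsilon)^3$. We find its exact asymptotic coefficient for scheduled censoring, and prove that stationary censoring cannot attain it. (Theorem \ref{thm:cubic})
\end{enumerate}

Earlier work is as follows. Censoring goes back to Rago, Willett and Bar-Shalom \cite{rago}, and the optimal \emph{no send} region is known to be a likelihood-ratio interval \cite{rago,appadwedula,ren}. Mixing two rules to meet a resource constraint is a familiar device; for error exponents of censoring networks, see Tay, Tsitsiklis and Win \cite{tay}. Nguyen, Wainwright and Jordan \cite{nguyen} showed that stationary quantizers can be suboptimal in sequential testing. What is new here is the sharp bound on the gain from mixing. If transmissions may depend on past data, through a running statistic \cite{banerjee} or through feedback \cite{adaptive}, then $\ln\gamma/D$ is attainable for every $\epsilon>0$. Like \cite{ren}, we consider sensors without this ability. Distribution-free lower bounds on processed information are known for finite-alphabet quantizers \cite{bhatt,pensia}, where they are tight up to constant factors. The exponent $3$ has a precedent in Kartowsky and Tal \cite{kartowsky}: a binary-input channel with $n$ outputs has two outputs whose merger costs $O(n^{-3})$ in mutual information.

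Section \ref{sec:setup} states the model and the two problems. Section \ref{sec:main} contains the results and their proofs. Section \ref{sec:examples} evaluates them in examples, and Section \ref{sec:conclusion} lists what remains open.

\textit{Notations}: $x^+=\max(x,0)$, $0\ln0=0$, and $|S|$ is the length of an interval $S$. For $x\ge0$ and $c>0$,
\[
\varphi(x)=x\ln x-x+1,\qquad d(x,c)=c\,\varphi(x/c).
\]
For an integrable random variable $V\ge0$,
\[
\Ent(V)=\E[V\ln V]-\E V\ln\E V=\inf_{c>0}\E\, d(V,c).
\]
The infimum is attained at $c=\E V$ if $\E V>0$, and $\Ent(sV)=s\Ent(V)$ for $s>0$.

\section{Problem Setup}\label{sec:setup}

\subsection{Censoring with and without a Clock}

The observations $X_1,X_2,\ldots$ are independent. They have law $\Prob_\infty$ before an unknown time $\nu$ and law $\Prob_1$ from $\nu$ on. We also write $\Prob_\nu$ and $\E_\nu$ for the law of the whole sequence and its expectation. A \emph{model} is a pair $\Prob_1\ll\Prob_\infty$ whose likelihood ratio $L=(\mathrm{d}\Prob_1/\mathrm{d}\Prob_\infty)(X)$ satisfies
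\[
0<D\triangleq\E\varphi(L)=\Ent(L)<\infty .
\]
Probabilities and expectations without a subscript refer to $\Prob_\infty$.

A \emph{rule} is a measurable function $\mu$ with values in $[0,1]$. The sensor sends $X$ with probability $\mu(X)$, using a private coin, and is silent otherwise. The \emph{rate} of the rule is $p(\mu)=\E\mu(X)$. The likelihood ratio $L^\mu$ seen by the decision maker is a conditional expectation of $L$. It equals $L$ after a transmission and $c_\mu=\E[(1-\mu)L]/(1-p(\mu))$ after silence. The post-censoring divergence is therefore
\begin{equation}\label{eq:J}
J(\mu)=\E[\mu\,\varphi(L)]+(1-p(\mu))\,\varphi(c_\mu),
\end{equation}
where the last term is zero if $p(\mu)=1$. It is convex in $\mu$, and
\begin{equation}\label{eq:loss}
D-J(\mu)=(1-p(\mu))\Ent(L\mid\text{silence})=\inf_{c>0}\E[(1-\mu)\,d(L,c)].
\end{equation}

A \emph{clocked policy} with budget $\epsilon\in(0,1]$ is a deterministic sequence of rules $\mu_1,\mu_2,\ldots$ with
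\begin{equation}\label{eq:budget}
\sum_{k=1}^n p(\mu_k)\le\epsilon n\qquad\text{for every }n .
\end{equation}
It is \emph{stationary} if all the $\mu_k$ coincide, which is the class studied in \cite{ren}. We impose \eqref{eq:budget} for every $n$ because a constraint on the limit alone would let a policy send everything up to a remote deadline and stop there.

Let $\mathcal F_k$ be the decision maker's information at time $k$, including any independent randomization. For a stopping time $T\ge1$, Lorden's and Pollak's delays are
\begin{align*}
\mathcal D_L(T)&=\sup_{\nu\ge1}\esssup\E_\nu[(T-\nu+1)^+\mid\mathcal F_{\nu-1}],\\
\mathcal D_P(T)&=\sup_{\nu:\,\Prob(T\ge\nu)>0}\E_\nu[T-\nu+1\mid T\ge\nu]\ \le\ \mathcal D_L(T).
\end{align*}

\subsection{Worst-Case Formulation}

Fix either criterion. Let $\mathcal D^{\rm s}(\epsilon,\gamma)$ be the infimum of the delay over stationary policies with budget $\epsilon$ and stopping times with $\E_\infty T\ge\gamma$. Define $\mathcal D^{\rm c}(\epsilon,\gamma)$ in the same way for clocked policies. Policies may depend on the model and on $\gamma$. The case $\epsilon=1$ is the unconstrained problem.

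\begin{problem}\label{prob:price}
Find the guaranteed efficiencies
\[
\rho(\epsilon)=\inf_{\text{models}}\lim_{\gamma\to\infty}\frac{\mathcal D^{\rm s}(1,\gamma)}{\mathcal D^{\rm s}(\epsilon,\gamma)},\qquad
\rb(\epsilon)=\inf_{\text{models}}\lim_{\gamma\to\infty}\frac{\mathcal D^{\rm s}(1,\gamma)}{\mathcal D^{\rm c}(\epsilon,\gamma)} .
\]
\end{problem}

\begin{problem}\label{prob:clock}
Find the supremum of $\lim_{\gamma\to\infty}\mathcal D^{\rm s}(\epsilon,\gamma)/\mathcal D^{\rm c}(\epsilon,\gamma)$ over all models and budgets.
\end{problem}

\begin{remark}
In \cite{ren} the two laws are mutually absolutely continuous, whereas some of our extremal models have $\Prob(L=0)>0$. No constant is affected. In those models $L$ is bounded, so replacing $L$ by $(1-s)L+s$ changes $J(\mu)$ by an amount that vanishes as $s\to0$, uniformly in $\mu$.
\end{remark}

\section{Main Results}\label{sec:main}

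We first express the delays through divergences. We then treat stationary censoring at small budgets, the value of a clock, and budgets close to one. Several proofs use the function
\[
h(x)\triangleq\frac{\varphi(1+x)}{x^2}=\int_0^1\frac{1-s}{1+sx}\,\mathrm ds,\qquad x\ge-1 .
\]
It is decreasing, with $h(-1)=1$, $h(0)=\frac12$, $h(1)=2\ln2-1$ and $h(2)=0.3239\ldots$. The function $1/(2h)$ is concave, because it is a weighted harmonic mean of the affine functions $1+sx$.

\subsection{From Delay to Divergence}

Define
\[
I(\epsilon)=\sup\{J(\mu):p(\mu)\le\epsilon\},\qquad
\Ib(\epsilon)=\sup\Big\{\sum_i\theta_iJ(\mu_i):\sum_i\theta_ip(\mu_i)\le\epsilon\Big\},
\]
where $(\theta_i)$ ranges over finite probability vectors. For fixed rules the second problem is a linear program with two constraints, so mixtures of two rules suffice. The constant rule $\mu\equiv\epsilon$ shows that $\epsilon D\le I(\epsilon)\le\Ib(\epsilon)\le D$ for $\epsilon\le1$. The function $\Ib$ is concave and nondecreasing on $[0,\infty)$, with $\Ib(0)=0$. Hence for each $\epsilon>0$ there is $\lambda\ge0$ such that
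\begin{equation}\label{eq:support}
J(\mu)\le\Ib(\epsilon)+\lambda\,(p(\mu)-\epsilon)\qquad\text{for every rule }\mu .
\end{equation}

The stationary part of the next lemma is the first-order result of \cite{ren}. For the clocked part we adapt the change-of-measure argument of Lai \cite{lai}.

\begin{lemma}\label{lem:delay}
For every model, every $\epsilon\in(0,1]$ and either criterion,
\[
\mathcal D^{\rm s}(\epsilon,\gamma)\sim\frac{\ln\gamma}{I(\epsilon)},\qquad
\mathcal D^{\rm c}(\epsilon,\gamma)\sim\frac{\ln\gamma}{\Ib(\epsilon)}\qquad\text{as }\gamma\to\infty .
\]
\end{lemma}

\begin{proof}
For every rule and $t>0$ we have $\Prob_1(\ln L^\mu\le-t)\le e^{-t}$. Jensen's inequality gives
\[
\E_1(\ln L^\mu-t)^+=\E(L^\mu\ln L^\mu-tL^\mu)^+\le\E(L\ln L-tL)^+ ,
\]
which tends to $0$ as $t\to\infty$. So the variables $\ln L^\mu$ are uniformly integrable under $\Prob_1$. Let $\Lambda$ be the sum of the log-likelihood ratios over $m$ consecutive post-change slots. By truncation and Chebyshev's inequality,
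\begin{equation}\label{eq:lln}
\frac1m\Big(\Lambda-\sum_kJ(\mu_k)\Big)\to0\quad\text{in probability, uniformly in the rules.}
\end{equation}
Let $C$ be $I(\epsilon)$ or $\Ib(\epsilon)$, according to the class of policies, and fix $\eta\in(0,1/2)$.

\emph{Lower bound.} Divide time into blocks of length $m=\lfloor(1-\eta)\ln\gamma/((1+\eta)^2C)\rfloor$. Call a block \emph{cheap} if its rates sum to at most $(1+\eta)\epsilon m$. By \eqref{eq:budget}, at least $j\eta/(1+\eta)$ of the first $j$ blocks are cheap. On a cheap block, $\sum_kJ(\mu_k)\le(1+\eta)mC$. This is immediate in the stationary case, and follows from $\Ib((1+\eta)\epsilon)\le(1+\eta)\Ib(\epsilon)$ in the clocked case.

Let a cheap block start at $\nu$, with $\Prob(T\ge\nu)>0$. For large $\gamma$, \eqref{eq:lln} gives $\Prob_\nu(\Lambda>(1-\eta)\ln\gamma)\le\eta$. The block is independent of $\mathcal F_{\nu-1}$, so a change of measure yields
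\[
\Prob_\nu(T<\nu+m\mid T\ge\nu)\le\eta+\gamma^{1-\eta}\,\Prob_\infty(T<\nu+m\mid T\ge\nu).
\]
Suppose that $\mathcal D_P(T)\le(1-2\eta)m$. By Markov's inequality the left side is at least $2\eta$. The conditional false alarm probability of every cheap block is then at least $\eta\gamma^{\eta-1}$, and
\[
\E_\infty T\le m\sum_{j\ge0}\exp\Big(-\frac{j\eta^2\gamma^{\eta-1}}{1+\eta}\Big)=O(\gamma^{1-\eta}\ln\gamma).
\]
This contradicts $\E_\infty T\ge\gamma$ for large $\gamma$. Thus $\mathcal D_P(T)>(1-2\eta)m$, and we let $\eta\to0$.

\emph{Upper bound.} Take rules with $p(\mu')\le p(\mu'')$ and weights $1-\theta,\theta$ whose average rate is at most $\epsilon$ and whose average divergence $C'$ is close to $C$. In the stationary case take $\mu'=\mu''$. Use $\mu''$ in slot $k$ exactly when $\lfloor k\theta\rfloor>\lfloor(k-1)\theta\rfloor$. Then \eqref{eq:budget} holds, and any $m$ consecutive slots have total divergence at least $mC'-D$.

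Let $L_k$ be the received likelihood ratio in slot $k$. Let $T$ be the Cumulative Sum (CuSum) stopping time, the first $n$ with $\max_{j\le n}\prod_{k=j}^nL_k\ge\gamma$. Put $R_n=\sum_{j\le n}\prod_{k=j}^nL_k$. Since $R_n-n$ is a $\Prob_\infty$-martingale, $\E_\infty\min(T,n)\ge\gamma\Prob_\infty(T\le n)$ for all $n$, and so $\E_\infty T\ge\gamma$. Starting at $\nu$, divide time into blocks of length $m=\lceil(1+\eta)\ln\gamma/C'\rceil$. For large $\gamma$, each block has $\Lambda\ge\ln\gamma$ with probability at least $1-\eta$, independently of the past. Hence $\mathcal D_L(T)\le m/(1-\eta)$. Let $\eta\to0$ and $C'\to C$.
\end{proof}

Consequently $\rho(\epsilon)=\inf I(\epsilon)/D$ and $\rb(\epsilon)=\inf\Ib(\epsilon)/D$, while Problem \ref{prob:clock} asks for $\sup\Ib(\epsilon)/I(\epsilon)$.

\subsection{The Exact Guarantee of Stationary Censoring at Small Budgets}

In this subsection $0<\epsilon\le1/5$. For $0\le x\le1/\epsilon$, put
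\[
\psi(x)=\varphi(x)+\frac{1-\epsilon}{\epsilon}\,\varphi\Big(\frac{1-\epsilon x}{1-\epsilon}\Big).
\]
Thus $\epsilon\psi(x)$ is the divergence of Bernoulli$(\epsilon x)$ from Bernoulli$(\epsilon)$. We have
\[
\psi(1)=\psi'(1)=0,\qquad \psi''(x)=\frac1{x(1-\epsilon x)},\qquad \psi(0)=\frac{-\ln(1-\epsilon)}{\epsilon}\in\Big(1,\frac54\Big].
\]
The inequality $\psi(1/(2\epsilon))\ge\psi(0)$ is equivalent to $4\epsilon\le1-\epsilon$. So there is a unique $a=a_\epsilon\in(1,1/(2\epsilon)]$ with $\psi(a)=\psi(0)$. Since $\psi''\le2\varphi''$ on $(0,1/(2\epsilon)]$, we have $\psi(2)\le2\varphi(2)<1$. Also $\psi(3)\ge\varphi(3)>5/4$. Hence $2<a<3$.

\begin{lemma}\label{lem:chord}
Let $t=\varphi/\psi$, extended continuously by $t(1)=1-\epsilon$. Let $A-Bx$ be the affine function that agrees with $t$ at $0$ and at $a$. Then
\[
\tfrac7{10}\le t(x)\le A-Bx\quad\text{on }[0,a],\qquad\text{and}\qquad r\triangleq A-B=\frac{\ln a}{\psi(0)}\ge\frac45 .
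\]
\end{lemma}

\begin{proof}
Since $\psi''(s)-\varphi''(s)=\epsilon s\psi''(s)$, Taylor's formula gives $t(x)=1-\epsilon\sigma(x)$. Here $\sigma(x)$ is the mean of the density proportional to $|x-s|\psi''(s)$ on the segment between $1$ and $x$. For $x\le1$ this gives $t(x)\ge1-\epsilon\ge4/5$.

Let $1<x\le a$. Multiplying a density by a decreasing function lowers its mean, and multiplying by an increasing function raises it. On $[1,x]$, the function $\psi''(s)$ decreases and $s\psi''(s)$ increases. Comparison with the densities proportional to $(x-s)/s$ and to $x-s$ gives
\begin{equation}\label{eq:sigma}
\frac1{2h(x-1)}\le\sigma(x)\le\frac{x+2}3 .
\end{equation}
Hence $t(x)\ge1-(\epsilon x+2\epsilon)/3\ge1-(\frac12+\frac25)/3=\frac7{10}$.

Next we show that $B>\epsilon/3$. By concavity, $1/(2h(y))\ge1+0.27y$ on $[0,2]$. As $a<3$, \eqref{eq:sigma} gives $\sigma(a)\ge0.73+0.27a\ge0.54+a/3$. The logarithmic mean dominates the geometric mean, so $t(0)=1/\psi(0)\ge\sqrt{1-\epsilon}$. Therefore $\sigma(0)\le1/(1+\sqrt{1-\epsilon})<0.53$, and $B=\epsilon(\sigma(a)-\sigma(0))/a>\epsilon/3$.

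Put $g(x)=(A-Bx)\psi(x)-\varphi(x)$, so that $g(0)=g(1)=g'(1)=g(a)=0$. Differentiation gives
\[
x^2(1-\epsilon x)^2g'''(x)=(1-\epsilon x)^2-(A-Bx)(1-2\epsilon x)-3Bx(1-\epsilon x).
\]
This quadratic equals $1-A>0$ at $x=0$ and $\frac14(1-3B/\epsilon)<0$ at $x=1/(2\epsilon)$. It has exactly one zero in between, so on this interval $g''$ first increases strictly and then decreases strictly. By Rolle's theorem, $g''$ vanishes at two points with $0<y_1<1<y_2<a$. Thus $g$ is convex on $[y_1,y_2]$, where its double zero at $1$ forces $g\ge0$. On $[0,y_1]$ and $[y_2,a]$ it is concave with nonnegative end values. So $g\ge0$ on $[0,a]$, which is the upper bound on $t$.

Finally, $r=(1-\frac1a)t(0)+\frac1at(a)=\ln a/\psi(0)$, and $r\ge t(1)\ge4/5$.
\end{proof}

\begin{theorem}\label{thm:exact}
For $0<\epsilon\le1/5$,
\[
\rho(\epsilon)=\frac{-\ln(1-\epsilon)}{\ln a_\epsilon}.
\]
In every model, this efficiency is reached by sending either the fraction $\epsilon$ of largest likelihood ratios or the fraction $\epsilon$ of smallest ones. The infimum is attained when $L$ takes only the values $0$ and $a_\epsilon$.
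\end{theorem}

\begin{proof}
The asserted value is $\epsilon/r$. Let $S_+$ and $S_-$ be disjoint events of probability $\epsilon$ on which $L$ is largest and smallest, with ties broken at random. Put
\[
x_\pm=\E[L\mid S_\pm],\qquad G_\pm=\E[\varphi(L)\mid S_\pm]-\varphi(x_\pm)\ge0 .
\]
Since $L$ is not constant, $0\le x_-<1<x_+\le1/\epsilon$. By \eqref{eq:J}, sending on $S_\pm$ gives divergence $\epsilon(\psi(x_\pm)+G_\pm)$. Let $M=\max_\pm(\psi(x_\pm)+G_\pm)$. The lower bound will follow from
\begin{equation}\label{eq:goal}
D\le rM .
\end{equation}

Suppose first that $x_+\ge a$. Replace $L$ by $x_+$ on $S_+$. The new variable $V$ has mean $1$ and lies in $[0,x_+]$, so $D-\epsilon G_+=\E[V\ln V]\le\ln x_+$. The ratio $\ln x/\psi(x)$ decreases for $x>1$, since $\ln$ is concave, $\psi$ is convex, and both vanish at $1$. Hence $D\le r\psi(x_+)+\epsilon G_+\le rM$.

Now let $x_+<a$, and replace $L$ by $x_\pm$ on both events $S_\pm$. The new variable has mean $1$, lies in $[x_-,x_+]$, and gives mass at least $\epsilon$ to each endpoint. Let $w_\pm$ be the weights with $w_++w_-=1$ and $w_+x_++w_-x_-=1$. Then $w_\pm\ge\epsilon$, and convexity gives
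\begin{equation}\label{eq:twopoint}
D\le\sum_\pm\big(w_\pm\varphi(x_\pm)+\epsilon G_\pm\big).
\end{equation}
If both weights are at least $2/7$, Lemma \ref{lem:chord} gives $w_\pm t(x_\pm)\ge1/5\ge\epsilon$, and
\[
D\le\sum_\pm w_\pm t(x_\pm)\big(\psi(x_\pm)+G_\pm\big)\le M\sum_\pm w_\pm(A-Bx_\pm)=rM .
\]
Otherwise, let $i$ be the sign with $w_i<2/7$ and let $j$ be the other sign. From $w_i|x_i-1|=w_j|x_j-1|$ we get $|x_j-1|\le0.4\,|x_i-1|$. Since $0.32\le h\le1$ on $[-1,2]$,
\[
\varphi(x_j)\le0.16\,(x_i-1)^2\le\tfrac12\varphi(x_i)\le\tfrac12M .
\]
Then \eqref{eq:twopoint} and $\varphi\le\psi$ give
\begin{align*}
D&\le w_i\big(\varphi(x_i)+G_i\big)+\epsilon\big(\varphi(x_j)+G_j\big)+(w_j-\epsilon)\varphi(x_j)\\
&\le\tfrac12(1+w_i+\epsilon)M\le\tfrac45M\le rM .
\end{align*}
This proves \eqref{eq:goal}.

For sharpness, let $L=a$ with probability $1/a$ and $L=0$ otherwise, so that $D=\ln a$. Both values have probability greater than $1/3$. Here $J$ is a convex function of the two masses that the rule sends from $\{L=0\}$ and $\{L=a\}$. The budget confines these masses to a triangle, at whose vertices $J$ equals $0$, $\epsilon\psi(0)$ and $\epsilon\psi(a)$. So $I(\epsilon)=\epsilon\psi(0)=-\ln(1-\epsilon)$.
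\end{proof}

\begin{remark}
As $\epsilon\to0$, $\psi(x)=\varphi(x)+\epsilon(x-1)^2/2+O(\epsilon^2)$ uniformly on $[0,3]$. This gives $a_\epsilon=e-\frac12e(e-2)\epsilon+O(\epsilon^2)$ and
\[
\rho(\epsilon)=\epsilon+\frac{e-1}2\,\epsilon^2+O(\epsilon^3).
\]
Thus no factor greater than $1$ over random transmission can be promised for all models and all small budgets.
\end{remark}

\subsection{The Value of a Clock}

The first term of \eqref{eq:J} is linear in the rule, so it survives when a schedule is replaced by its time average. Only the information carried by silence is at risk. The next lemma bounds that part.

\begin{lemma}\label{lem:silence}
If $p(\mu)\le1/e$, then $J(\mu)\le e\,\E[\mu\,\varphi(L)]$.
\end{lemma}

\begin{proof}
We may assume that $p=p(\mu)>0$. Put $y=(1-p)/p\ge e-1$ and $1+x=\E[\mu L]/p$. Then $c_\mu=1-x/y$ and $-1\le x\le y$. By Jensen's inequality and the monotonicity of $h$,
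\[
\E[\mu\,\varphi(L)]\ge px^2h(x)\ge px^2h(y),\qquad
(1-p)\varphi(c_\mu)=\frac{px^2}{y}\,h\Big(-\frac xy\Big)\le\frac{px^2}y .
\]
By convexity, $yh(y)=\varphi(1+y)/y\ge\varphi(e)/(e-1)=1/(e-1)$. So the second term of \eqref{eq:J} is at most $e-1$ times the first.
\end{proof}

\begin{theorem}\label{thm:e}
For every model and every budget, $\Ib(\epsilon)\le e\,I(\epsilon)$. The constant cannot be reduced, so the answer to Problem \ref{prob:clock} is $e$.
\end{theorem}

\begin{proof}
Take rules $\mu_i$ and weights $\theta_i$ with average rate at most $\epsilon$. If $p(\mu_i)\le1/e$, let $\tilde\mu_i=\mu_i$. Otherwise, let $\tilde\mu_i$ be the constant $p(\mu_i)$. In both cases
\[
\E[\tilde\mu_i\,\varphi(L)]\ge J(\mu_i)/e .
\]
In the first case this is Lemma \ref{lem:silence}. In the second, the left side is $p(\mu_i)D\ge D/e$. The single rule $\mu=\sum_i\theta_i\tilde\mu_i$ has rate at most $\epsilon$, and
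\[
J(\mu)\ge\E[\mu\,\varphi(L)]\ge\frac1e\sum_i\theta_iJ(\mu_i).
\]

For sharpness, let $L=e$ with probability $1/e$ and $L=0$ otherwise. Then $\varphi(L)\equiv1$ and $D=1$. A rule of rate $p<1$ has $|c_\mu-1|\le2p/(1-p)$, and $\varphi(c)\le(c-1)^2$. Hence $I(\epsilon)\le\epsilon+4\epsilon^2/(1-\epsilon)$. On the other hand, sending exactly when $L=e$ has rate $1/e$ and loses nothing. Mixing this rule with $\mu\equiv0$ gives $\Ib(\epsilon)\ge e\epsilon$ for $\epsilon\le1/e$. The ratio tends to $e$ as $\epsilon\to0$.
\end{proof}

\begin{remark}
The stationary rule constructed above does not use $\Prob_1$, so it is within a factor $e$ of the given schedule for all post-change laws at once. The index $i$ may also label independent, identically distributed sensors that share a budget. The theorem then says that forcing them to use one common rule costs at most a factor $e$ in total divergence.
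\end{remark}

A clock also restores a uniform advantage over random transmission.

\begin{lemma}\label{lem:trunc}
For every $\lambda\ge0$, $\;\E\min(\varphi(L),\lambda)\le\sqrt{8\lambda/3}\;\E(L-1)^+$.
\end{lemma}

\begin{proof}
Let $\lambda>0$, and define $\beta\in(0,1]$ by $\varphi(1-\beta)=\min(\lambda,1)$. We claim that
\begin{align*}
\min(\varphi(1-x),\lambda)&\le x\sqrt{\lambda h(-\beta)}, &&0\le x\le1,\\
\min(\varphi(1+x),\lambda)&\le x\sqrt{\lambda h(\beta)}, &&x\ge0 .
\end{align*}
The first bound for $x\le\beta$ and the second for $x\ge\beta$ follow from $\min(\varphi,\lambda)\le\sqrt{\lambda\varphi}$ and the monotonicity of $h$. If $\beta<x\le1$, then $\lambda=\beta\sqrt{\lambda h(-\beta)}$, which gives the first bound. If $x<\beta$, then $\varphi(1+x)\le(x/\beta)\varphi(1+\beta)$. Since $\varphi(1+\beta)\le\varphi(1-\beta)\le\lambda$, we also have $\varphi(1+\beta)\le\beta\sqrt{\lambda h(\beta)}$, which gives the second bound.

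The function $\sqrt h$ is convex because $1/h$ is concave. Hence
\[
\sqrt{h(-\beta)}+\sqrt{h(\beta)}\le1+\sqrt{2\ln2-1}<1.63<\sqrt{8/3}.
\]
The lemma follows because $\E(1-L)^+=\E(L-1)^+$.
\end{proof}

\begin{theorem}\label{thm:threehalves}
For $0<\epsilon\le4/9$, $\;\frac32\epsilon\le\rb(\epsilon)\le2\epsilon$.
\end{theorem}

\begin{proof}
Write \eqref{eq:support} as $J(\mu)\le\lambda p(\mu)+b$, where $b=\Ib(\epsilon)-\lambda\epsilon$. The rule $\mu\equiv0$ shows that $b\ge0$. The rule $\mathbf 1\{\varphi(L)>\lambda\}$ shows that $\E(\varphi(L)-\lambda)^+\le b$. Put $v=\E(L-1)^+$. By Lemma \ref{lem:trunc},
\[
D-b\le v\sqrt{8\lambda/3}\le2v^2+\lambda/3 .
\]
Now take $\mu=\mathbf 1\{L>1\}$. By \eqref{eq:J}, $J(\mu)+J(1-\mu)$ equals $D$ plus the divergence between the two laws of this indicator. That divergence is at least $2v^2$ by Pinsker's inequality, so
\[
D+2v^2\le\lambda+2b .
\]
Adding the two displays gives $D\le\frac23\lambda+\frac32b$. Hence $\frac32\epsilon D\le\lambda\epsilon+\frac94\epsilon b\le\Ib(\epsilon)$.

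For the upper bound, let $L$ be $0$ or $2$ with equal probabilities, and let a rule send these values with probabilities $u_0$ and $u_2$. The convex function $J$ vanishes at $(0,0)$ and is at most $D$ at the other corners of the unit square. So $J(\mu)\le(u_0+u_2)D=2p(\mu)D$, and $\Ib(\epsilon)\le2\epsilon D$.
\end{proof}

\subsection{The Cubic Law at Large Budgets}

Put $\delta=1-\epsilon$. The natural variable in this regime is $\sqrt L$, because
\begin{equation}\label{eq:local}
d(u^2,z^2)=(u-z)^2\Big(1+\frac uz\Big)^2h\Big(\frac{u^2}{z^2}-1\Big)=(2+o(1))(u-z)^2\quad\text{as }u/z\to1 .
\end{equation}
For $U$ uniform on $[0,1]$ and $y\ge0$, let $H(y)=\Ent((y+U)^2)$. Direct integration gives
\[
H(0)=\frac{\ln3}3-\frac29=0.1439\ldots,\qquad\text{and we put}\qquad
\kappa\triangleq\frac1{6H(0)}=\frac1{2\ln3-4/3}=1.1575\ldots
\]

\begin{lemma}\label{lem:H}
The function $H$ is continuous and increasing, and $H(y)\to1/6$ as $y\to\infty$.
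\end{lemma}

\begin{proof}
Write $y+U=(1+sW)/(2s)$, where $s=1/(2y+1)$ and $W$ is uniform on $[-1,1]$. The series
\[
(1+x)^2\ln(1+x)=x+\frac32x^2+\sum_{n\ge3}\frac{2(-1)^{n+1}x^n}{n(n-1)(n-2)}
\]
converges uniformly on $[-1,1]$. It gives
\[
4H(y)=1-\sum_{j\ge2}\frac{4s^{2j-2}}{(2j+1)(2j)(2j-1)(2j-2)}-\frac{(1+s^2/3)\ln(1+s^2/3)}{s^2}.
\]
Both subtracted terms increase with $s$. They tend to $0$ and $1/3$ as $s\to0$.
\end{proof}

The next lemma is an entropy analogue of L\'evy's inequality between variance and concentration \cite{levy}.

\begin{lemma}\label{lem:conc}
Let $Y\ge0$ satisfy $0<\E Y^2<\infty$. Suppose that $\Prob(Y\in S)\le\alpha|S|+\beta$ for every compact interval $S\subset[0,\infty)$, where $\alpha>0$ and $0\le\beta<1$. Then
\[
\Ent(Y^2)\ge H(0)(1-\beta)^3/\alpha^2 .
\]
\end{lemma}

\begin{proof}
Let $c=\E Y^2$ and $S_t=\{y\ge0:d(y^2,c)\le t\}$. These are nested compact intervals whose length increases continuously from $0$ to $\infty$. Let $W$ be uniform on the one of length $l=(1-\beta)/\alpha$. Then
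\[
\Prob(Y\notin S_t)\ge(1-\beta-\alpha|S_t|)^+=(1-\beta)\,\Prob(W\notin S_t).
\]
Integration over $t\ge0$ gives $\Ent(Y^2)\ge(1-\beta)\E\,d(W^2,c)\ge(1-\beta)\Ent(W^2)$. By scaling and Lemma \ref{lem:H}, $\Ent(W^2)\ge l^2H(0)$.
\end{proof}

\begin{theorem}\label{thm:cubic}
For every $\epsilon\in(0,1)$,
\begin{equation}\label{eq:cubic1}
\delta^3\le1-\rb(\epsilon)\le1-\rho(\epsilon)\le3\kappa\,(\delta/\epsilon)^3 .
\end{equation}
Moreover,
\begin{equation}\label{eq:cubic2}
\lim_{\epsilon\to1}\frac{1-\rb(\epsilon)}{\delta^3}=\kappa,\qquad
\liminf_{\epsilon\to1}\frac{1-\rho(\epsilon)}{\delta^3}\ge\frac{81}{64}\,\kappa .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: upper bound on the stationary loss.} We use the two-point logarithmic Sobolev inequality \cite[Theorem A.2]{diaconis}. It states that if $Y$ takes two values at distance $w$, with probabilities $q$ and $q'=1-q$, then
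\[
\Ent(Y^2)\le qq'\,\frac{\ln q-\ln q'}{q-q'}\,w^2 ,
\]
where the quotient is read as $2$ if $q=q'$. The right side is at most $\sqrt{qq'}\,w^2\le w^2/2$. Therefore $\Ent(Y^2)\le w^2/2$ whenever $Y\ge0$ lies in an interval of length $w$. Indeed, moving the mass of $Y^2$ to the two endpoints while keeping its mean can only increase $\Ent(Y^2)$.

Suppose that $\Delta=D-I(\epsilon)>0$, and take $w>0$ with $\delta w^2/2<\Delta$. No interval of length $w$ contains $\sqrt L$ with probability $\delta$ or more. Otherwise we could censor mass $\delta$ inside it and, by \eqref{eq:loss}, lose less than $\Delta$. Hence $\Prob(\sqrt L\in S)\le\delta|S|/w+\delta$ for every $S$. Lemma \ref{lem:conc} gives $D\ge H(0)\epsilon^3w^2/\delta^2$. Letting $w^2\uparrow2\Delta/\delta$ proves the last inequality in \eqref{eq:cubic1}.

\emph{Step 2: upper bound on the clocked loss.} Suppose that $\Delta=D-\Ib(\epsilon)>0$, and take $\lambda$ from \eqref{eq:support}. The rule $\mu\equiv1$ shows that $\lambda>0$. For any $c>0$, apply \eqref{eq:support} and \eqref{eq:loss} to $\mu=\mathbf 1\{d(L,c)>\lambda\}$. This gives
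\[
\Delta\le\E\min(d(L,c),\lambda)-\lambda\epsilon=\lambda\delta-\E(\lambda-d(L,c))^+ .
\]
Put $Y=\sqrt{2L/\lambda}$, $K=\delta-\Delta/\lambda$ and $\chi(u,z)=(1-d(u^2,z^2)/2)^+$. With $c=\lambda z^2/2$, the last display becomes
\begin{equation}\label{eq:kernel}
\E\,\chi(Y,z)\le K\qquad\text{for all }z>0 .
\end{equation}
In particular $0<K<\delta$.

Fix $\eta>0$. By \eqref{eq:local}, $\chi(u,u+s)\to1-s^2$ uniformly for $|s|\le1$ as $u\to\infty$. So there is $u_0>1$, depending only on $\eta$, such that
\[
\int_{u-1}^{u+1}\chi(u,z)\,\mathrm dz\ge\frac4{3(1+\eta)}\qquad\text{for }u\ge u_0 .
\]
For an interval $S\subset[u_0,\infty)$, integrate \eqref{eq:kernel} over the points $z$ within distance $1$ of $S$. This gives $\Prob(Y\in S)\le\frac34(1+\eta)K(|S|+2)$. The function $u\mapsto\int_0^{u_0+1}\chi(u,z)\,\mathrm dz$ is continuous and positive on $[0,u_0]$, so \eqref{eq:kernel} also bounds $\Prob(Y\le u_0)$ by a constant multiple of $K$. Thus there is $C_\eta$, independent of the model and of $\delta$, such that every interval satisfies
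\[
\Prob(Y\in S)\le\tfrac34(1+\eta)K|S|+C_\eta\delta .
\]
For $C_\eta\delta<1$, Lemma \ref{lem:conc} gives
\[
\frac{2D}\lambda=\Ent(Y^2)\ge\frac{16H(0)(1-C_\eta\delta)^3}{9(1+\eta)^2K^2}.
\]
Since $\Delta=\lambda(\delta-K)$ and $K^2(\delta-K)\le4\delta^3/27$, we obtain
\[
\frac\Delta D\le\frac{(1+\eta)^2}{(1-C_\eta\delta)^3}\,\kappa\,\delta^3 .
\]
Letting $\delta\to0$ and then $\eta\to0$ shows that $\limsup(1-\rb(\epsilon))/\delta^3\le\kappa$.

\emph{Step 3: lower bounds on the clocked loss.} Fix $y\ge0$. Let $X$ be uniform on $[y,y+1]$ before the change, and let $L=X^2/N$ with $N=\E X^2$. Then $D=H(y)/N$. Consider the rules whose silence probability is $q>0$. For each $c$, the quantity $\E[(1-\mu)d(L,c)]$ is smallest when the rule is silent on a sublevel set of $d(L,c)$, that is, on an interval $[z,z+q]$ with $z\ge y$. It is then at least $q^3H(z/q)/N$. By \eqref{eq:loss} and Lemma \ref{lem:H},
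\begin{equation}\label{eq:window}
1-\frac{J(\mu)}D\ge\frac{q^3H(y/q)}{H(y)} .
\end{equation}
In an admissible mixture, $q$ has mean at least $\delta$. For $y=0$, Jensen's inequality gives the first inequality in \eqref{eq:cubic1}.

For $y>0$ we use the affine minorant
\[
q^3H(y/q)\ge(3\delta^2q-2\delta^3)\,H\big(y/(2\delta)\big),
\]
whose left side is read as $0$ at $q=0$. For $q\le2\delta$ it follows from the monotonicity of $H$ and the convexity of $q^3$. For $q>2\delta$ the right side is at most $\frac34q^3\cdot\frac16<q^3H(0)$. Averaging \eqref{eq:window} over a mixture now gives $1-\rb(\epsilon)\ge\delta^3H(y/(2\delta))/H(y)$. Let $\delta\to0$ and then $y\to0$. Together with Step 2, this proves the first part of \eqref{eq:cubic2}.

\emph{Step 4: lower bound on the stationary loss.} Fix $y>0$, let $\delta<2/3$, and put $n=\lceil4/(3\delta)\rceil$. Let $X$ be uniform on $\{y+j/n:0\le j<n\}$ before the change, and let $L=X^2/N$ with $N=\E X^2$. Then $ND\to H(y)$ as $\delta\to0$. Each atom has mass in $(\delta/2,3\delta/4]$.

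By \eqref{eq:loss} and the argument of Step 3, it suffices to consider rules that censor mass exactly $\delta$ on consecutive atoms, with the inner ones censored completely. At most three atoms are then involved. Given silence, each has probability at most $3/4$. Two independent draws from this conditional law therefore differ with probability at least $1-(\frac34)^2-(\frac14)^2=\frac38$. So the conditional variance of $X$ is at least $3/(16n^2)$. The censored atoms lie in $[y,\infty)$ and within $2/n$ of each other, so \eqref{eq:local} applies uniformly. By \eqref{eq:loss},
\[
N(D-I(\epsilon))\ge\delta\,(2-o(1))\,\frac3{16n^2}=\Big(\frac{27}{128}-o(1)\Big)\delta^3 .
\]
The lower limit in \eqref{eq:cubic2} is thus at least $27/(128H(y))$, which tends to $81\kappa/64$ as $y\to0$.
\end{proof}

\section{Numerical Examples}\label{sec:examples}

The numbers in this section are evaluations of the formulas above and describe the limit $\gamma\to\infty$. No simulation is involved.

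\emph{Example 1.} Let the observations be uniform on $[0,5]$ before the change and uniform on $[0,2]$ after it, and let $\epsilon=1/5$. Since $a_{1/5}=5/2$, this is the extremal model of Theorem \ref{thm:exact}, and
\[
\rho(1/5)=\frac{\ln(5/4)}{\ln(5/2)}=0.2435\ldots
\]
The unconstrained delay is about $1.09\ln\gamma$. Random transmission gives $5.46\ln\gamma$, and the best stationary rule gives $4.48\ln\gamma$. Now let the sensor stay silent in odd slots, and in even slots send $X_k$ exactly when $X_k\le2$. The budget is met and the even slots lose no information, so the delay is $2.18\ln\gamma$. Knowing the parity of the time index more than halves the optimal stationary delay.

\emph{Example 2.} The table shows the largest factor, over all models, by which a budget multiplies the unconstrained delay.
\begin{center}
\begin{tabular}{c|c|c|c}
$\epsilon$ & random: $1/\epsilon$ & stationary: $1/\rho(\epsilon)$ & clocked: $1/\rb(\epsilon)$\\ \hline
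$0.1$ & $10$ & $9.1$ & between $5$ and $6.7$\\
$0.2$ & $5$ & $4.1$ & between $2.5$ and $3.4$\\
$0.9$ & $1.111$ & between $1.001$ and $1.005$ & between $1.001$ and $1.005$
\end{tabular}
\end{center}
In every model, a stationary sensor can withhold one observation in ten at a cost of less than half a percent in asymptotic delay. At $\epsilon=0.1$, however, the large advantage over random transmission reported in \cite{ren} depends on the model used there.

\section{Conclusion and Future Work}\label{sec:conclusion}

We determined the exact worst-case efficiency of stationary censoring for budgets up to $1/5$, and found it to be close to that of random transmission. A fixed schedule improves on random transmission by a constant factor in every model at small budgets, and the supremum of its advantage over stationary censoring is exactly $e$. Near full budget the worst-case loss is cubic in the censored fraction, with coefficient $1/(2\ln3-4/3)$ for clocked policies.

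Problem \ref{prob:clock} is thus solved completely, but parts of Problem \ref{prob:price} remain open. We have not found $\rho(\epsilon)$ for $1/5<\epsilon<1$. The slope of $\rb$ at zero is only located in $[3/2,2]$. The stationary cubic coefficient is only located between $81\kappa/64$ and $3\kappa$, and we conjecture that the lower value is the right one.

\end{document}
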